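# A Critical Frequency for Exact Noise Rejection in Nonlinear Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth autonomous systems that evolve in a compact set and are observable together with their linearisations. Each such system has a finite critical frequency $\omega^\star$. Suppose that the measurement noise has a known bound, however large, and that its spectrum lies above a known $\Omega>\omega^\star$. Then a causal observer with growing memory drives the estimation error to zero exponentially, with Hölder robustness to other perturbations. If the invariant part of the compact set lies in its interior, no observer satisfies such an estimate for $\Omega<\omega^\star$. For $\Omega>\omega^\star$ and no process disturbance, a chain of $m$ identical first-order filters with a static output map has a noise gain exponentially small in $m$. This order is optimal among time-invariant observers with a stable linearisation and a Lipschitz output map, when the compact set is forward invariant and has an exponentially unstable equilibrium in its interior.

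**Index Terms.** Nonlinear observers, high-gain observers, measurement noise, spectral gap.

## I. Introduction

This note concerns the estimation of the state of

$$\dot z=f(z)+d(t),\qquad y=h(z)+\nu(t)+\mu(t)\tag{1}$$

from the past values of $y\in\mathbb R^p$. The state remains in a known compact set $\mathcal Z\subset\mathbb R^n$, and the known maps $f\in C^1$ and $h\in C^2$ are defined on $\mathbb R^n$. The perturbations $d$ and $\mu$ are bounded and otherwise arbitrary. The signal $\nu$ is a high-frequency noise: for some $\Omega>0$ it belongs to

$$\mathcal H_\Omega=\{\nu\in L^\infty(\mathbb R,\mathbb R^p):\ \text{the distributional Fourier transform of }\nu\text{ vanishes on }(-\Omega,\Omega)\}.$$

No model of $\nu$ is available. The class contains all sinusoids of frequency at least $\Omega$, as well as signals with continuous or unbounded spectrum.

The basic example of (1) is the canonical observability form [2]

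$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=\varphi(x),\qquad y=x_1 .\tag{2}$$

The standard high-gain observer for (2) has gains of order $\ell,\dots,\ell^n$ [3], and its response to a noise of frequency $\omega$ decreases like $1/\omega$. Astolfi and Marconi [1] introduced an observer with $2n-2$ states and gains of order $\ell$ and $\ell^2$. For linear $\varphi$, they proved that the extra states improve the decrease to $\omega^{-r_i}$ on the $i$-th component, with $r_i\le n-1$. They left open the full description of the noise sensitivity and the multi-output case.

Later work treats nonlinear plants [4], [5] and adds low-pass filters [6], [7]. The attenuation bounds in this line of work fix the observer, let the frequency grow, and give an error that decreases as a power of the frequency. Recent robustness and optimality results such as [8], [9] use only the amplitude of the noise.

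Behind these designs lies a more basic question: *how much high-frequency noise must reach the estimate if the observer can be chosen freely?* One might expect a positive floor. A causal filter needs a long delay to produce a deep stop band, and during that delay the trajectories of an unstable plant separate exponentially. For linear plants, sensitivity can be moved from one band to another [10], and Dokuchaev [11] constructed causal predictors of high-pass signals in this way. Those arguments use the poles of a fixed transfer function, which a nonlinear plant does not have.

We show that the floor disappears above a finite frequency $\omega^\star$, which we characterise. Under an observability assumption that holds for (2) and allows several outputs, the results are the following.

- For $\Omega>\omega^\star$, an observer that knows $\Omega$ and a bound on $\nu$, and stores the past output, rejects $\nu$ exactly and exponentially fast. Under an interiority condition on $\mathcal Z$, its robust error bound is impossible for $\Omega<\omega^\star$ (Proposition 1).
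- For (2), $\omega^\star$ has an explicit bound in terms of the Lipschitz constants of $\varphi$ (Proposition 2).
- For fixed $\Omega>\omega^\star$ and $d=0$, a time-invariant observer with $pm$ states has noise gain at most $Ce^{-cm}$ (Proposition 3). An exponential lower bound holds for regular time-invariant observers when $\mathcal Z$ is forward invariant and has an exponentially unstable equilibrium in its interior (Proposition 4).

The closest precedent known to us for the underlying uniqueness property is the theorem of Eremenko and Novikov [12], conjectured by Logan. It says that a nonzero scalar signal in $\mathcal H_\Omega$ changes sign with lower density at least $\Omega/\pi$ on a half-line. It therefore separates outputs whose difference oscillates slowly, but it provides neither a convergence rate nor robustness.

Our proof uses instead the Dolph–Chebyshev window [13], a local form of Bohr's inequality, and the analytic continuation argument behind Beurling's gap theorem [14]. The two observer structures are classical: set-membership estimation [15] and the Kazantzis–Kravaris/Luenberger construction [16], [17].

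Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the essential supremum norm. Inequalities involving measurable signals hold almost everywhere.

## II. Main Result

A *$\delta$-trajectory* is an absolutely continuous curve in $\mathcal Z$ with $|\dot z-f(z)|\le\delta$. A *trajectory* is a $0$-trajectory. A *$\delta$-pair* consists of two $\delta$-trajectories $z',z''$ on the same interval. For such a pair we always write

$$e=z'-z'',\qquad \eta=h(z')-h(z''),\qquad u=|e|+\delta .$$

An *increment* is a pair of functions $(v,w)$ of one of two types:

1. $(v,w)=c\,(e,\eta)$ for a $0$-pair and a constant $c>0$;
2. $\dot v=Df(z)v$ and $w=Dh(z)v$ along a trajectory $z$.

**Assumption 1.** Every increment on $[0,1]$ with $w\equiv0$ has $v\equiv0$.

This is observability together with infinitesimal observability on a finite window, whose length we take as the unit of time. It holds for (2) with $\varphi\in C^1$, because there $v_i=w^{(i-1)}$. It is in force throughout the note.

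The *critical frequency* is

$$\omega^\star=\sup\{\Omega>0:\ \text{some bounded increment on }\mathbb R\text{ has }v\not\equiv0\text{ and }w\in\mathcal H_\Omega\},\tag{3}$$

with $\sup\emptyset=0$. This definition involves signals known on the whole time axis. The next lemma converts it into an estimate at the end of a finite window. It is proved in Appendix B.

**Lemma 1.** *Let $\Omega>\omega^\star$. There are $C,\alpha>0$ with the following property. Suppose that $\tau\ge1$, that $\nu\in\mathcal H_\Omega$ with $\|\nu\|\le A$, and that a $\delta$-pair satisfies $|\eta-\nu|\le\delta$ on $[-\tau,0]$. Then*

$$|e(0)|\le C\,(e^{-\alpha\tau}A+e^{\tau}\delta).$$

The observer has two parameters, $\Omega$ and $A$. At time $t$ it finds the least $\hat\delta\ge0$ for which there are a $\hat\delta$-trajectory $\zeta$ on $[0,t]$ and a signal $\tilde\nu\in\mathcal H_\Omega$ with

$$\|\tilde\nu\|\le A,\qquad |y-h(\zeta)-\tilde\nu|\le\hat\delta\quad\text{on }[0,t].\tag{4}$$

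It returns $\hat z(t)=\zeta(t)$ for any minimiser. A minimiser exists by the Arzelà–Ascoli theorem and weak-$*$ compactness.

**Proposition 1.** *Under Assumption 1 the following hold.*

*(a) The frequency $\omega^\star$ is finite.*

*(b) Let $\Omega>\omega^\star$. There are $C,\alpha>0$ and $\theta\in(0,1)$, depending only on $f,h,\mathcal Z,\Omega$, such that the observer (4) satisfies*

$$|\hat z(t)-z(t)|\le C\left(Ae^{-\alpha t}+A^{1-\theta}\delta^{\theta}+\delta\right),\qquad t\ge1,\tag{5}$$

*for every solution of (1) in $\mathcal Z$ with $\nu\in\mathcal H_\Omega$, $\|\nu\|\le A$ and $\|d\|,\|\mu\|\le\delta$.*

*(c) Let $0<\Omega<\omega^\star$, and suppose that the largest invariant subset $\mathcal Z_\infty$ of $\mathcal Z$ lies in the interior of $\mathcal Z$. Let $\psi$ be any nondecreasing function with $\psi(0^+)=0$. Then no estimator, even one that knows both $A$ and $\delta$, satisfies*

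$$|\hat z(t)-z(t)|\le A\,\psi\left(1/t+\delta/A\right),\qquad t\ge1,\tag{6}$$

*for all $A>0$, all $\delta\ge0$ and all solutions as in (b).*

The bound (5) has the form (6), so (b) and (c) locate the same threshold. When $d=\mu=0$, the error in (5) tends to zero although the noise persists.

*Proof.* (a) Let $(v,w)$ be a bounded increment on $\mathbb R$ with $w\in\mathcal H_R$. Apply Lemma 4 of Appendix A on every interval of length 3, with $k=1$, $G=w$ and $\varepsilon=0$. For large $R$ it gives $\|v\|\le C\|w\|/R\le C'\|v\|/R$, with constants independent of the increment. Hence $v\equiv0$ when $R$ is large enough.

(b) The true solution is feasible in (4), so $\hat\delta\le\delta$. Thus $(\zeta,z)$ is a $2\delta$-pair on $[0,t]$, with $|\eta-(\nu-\tilde\nu)|\le2\delta$ and $\|\nu-\tilde\nu\|\le2A$. Lemma 1 gives

$$|\hat z(t)-z(t)|\le 2C\,(e^{-\alpha\tau}A+e^\tau\delta)\qquad\text{for every }\tau\in[1,t].$$

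Take $\tau=t$ if $\delta=0$, and $\tau=1$ if $A\le e^{1+\alpha}\delta$. Otherwise take $\tau=\min\{t,\ \ln(A/\delta)/(1+\alpha)\}$. This proves (5) with $\theta=\alpha/(1+\alpha)$.

(c) By (3), there is a bounded increment on $\mathbb R$ with $v(0)\neq0$ and $w\in\mathcal H_\Omega$. Assumption 1 gives $w\not\equiv0$. Shift time so that the experiments take place on $[-T,0]$.

Suppose that the increment is of type 1, scaled so that $c=1$. Then $z'$ without noise and $z''$ with $\nu=w$ produce the same output. Applying (6) to both gives $|v(0)|\le2\|w\|\psi(1/T)$, which fails for large $T$.

Suppose that it is of type 2. For small $\varepsilon$, the curve $z+\varepsilon v$ stays in $\mathcal Z$ and is an $o(\varepsilon)$-trajectory. Its output is $h(z)+\varepsilon w+o(\varepsilon)$, uniformly in time. The same output is produced by $z$ with $\nu=\varepsilon w$ and $\|\mu\|=o(\varepsilon)$. With $A=\varepsilon\|w\|$ and $\delta=o(\varepsilon)$, (6) gives $|v(0)|\le2\|w\|\psi(1/T+o(1))$. This fails for large $T$ and small $\varepsilon$. ◁

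For an observable linear system on a ball centred at the origin, bounded increments are sums of sinusoids. So $\omega^\star$ is the largest modulus of an eigenvalue on the imaginary axis, or zero if there is none. For the form (2) there is the following bound, which the harmonic oscillator attains.

**Proposition 2.** *Consider (2) with $\varphi\in C^1$, and suppose that $|\varphi(x')-\varphi(x'')|\le\sum_iL_i|x_i'-x_i''|$ on a neighbourhood of the state set. Then $\omega^\star$ is at most the largest real root of*

$$\omega^n=L_1+L_2\,\omega+\dots+L_n\,\omega^{n-1}.$$

*Proof.* Take a nonzero bounded increment with $w\in\mathcal H_\Omega$. Then $w,\dots,w^{(n)}$ all belong to $\mathcal H_\Omega$, and $|w^{(n)}|\le\sum_i L_i|w^{(i-1)}|$.

Let $\chi$ be a Schwartz function with spectrum in $[-1,1]$ and $\chi(0)=1$. Let $N_i$ be the $L^2$ norm of $\chi(\varepsilon t)w^{(i)}(t)$. This product belongs to $\mathcal H_{\Omega-\varepsilon}$, so Plancherel's theorem gives

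$$(\Omega-\varepsilon)N_i\le N_{i+1}+O(\sqrt\varepsilon),\qquad 0\le i<n .$$

As $\varepsilon\to0$, $N_0$ stays bounded away from zero, and hence so does $N_n$. Dividing $N_n\le\sum_i L_iN_{i-1}$ by $N_n$ and passing to the limit gives $1\le\sum_i L_i\Omega^{\,i-1-n}$. ◁

## III. About the Noise Sensitivity of Finite-Dimensional Observers

The observer of [1] obtains better noise attenuation by adding states. We now determine how much can be gained in this way at a fixed $\Omega$. In this section $d=0$, and the trajectories of the plant remain in $\mathcal Z$ for all $t\ge0$. Consider

$$\dot\xi_1=\ell\,(y-\xi_1),\qquad \dot\xi_i=\ell\,(\xi_{i-1}-\xi_i)\quad(2\le i\le m),\qquad \hat z=H(\xi),\tag{7}$$

with $\xi_i\in\mathbb R^p$. We take $\ell=L+2$, where $L$ is the plant constant of Lemma 3 in Appendix A. It depends on neither $m$ nor $\Omega$.

An input $q$ applied on $(-\infty,0]$ brings the chain to the state $\mathcal Tq$, where

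$$(\mathcal Tq)_i=\int_{-\infty}^0\frac{\ell^{\,i}|t|^{i-1}e^{\ell t}}{(i-1)!}\,q(t)\,dt .$$

For $\zeta\in\mathcal Z_\infty$, let $T(\zeta)=\mathcal T(h\circ z)$, where $z$ is the trajectory with $z(0)=\zeta$. With $\alpha$ from Lemma 1, define

$$|\xi|_\tau=\inf\left\{\|\nu\|+e^{(1+\alpha)\tau}\|\mu\|:\ \xi=\mathcal T(\nu+\mu),\ \nu\in\mathcal H_\Omega,\ \mu\in L^\infty\right\}.$$

This is a norm on $\mathbb R^{pm}$, because $\mathcal T$ is bounded on $L^\infty$ and onto. The next lemma is proved in Appendix C.

**Lemma 2.** *Let $\Omega>\omega^\star$. There are $C,C_0>0$ such that, for all large $m$ and $\tau=m/C_0$,*

$$|\zeta'-\zeta''|\le Ce^{-\alpha\tau}\,|T(\zeta')-T(\zeta'')|_\tau\qquad\text{for all }\zeta',\zeta''\in\mathcal Z_\infty .$$

**Proposition 3.** *Let Assumption 1 hold, with $d=0$ and $\Omega>\omega^\star$. There are $c_1,c_2,c_3>0$ such that, for every large $m$, some globally Lipschitz map $H$ in (7) gives*

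$$|\hat z(t)-z(t)|\le\vartheta(t)+c_1e^{-c_2m}\|\nu\|+c_1e^{c_3m}\|\mu\|$$

*for all $\nu\in\mathcal H_\Omega$ and all bounded $\mu$. Here $\vartheta(t)\to0$, uniformly over the trajectories that remain in $\mathcal Z$ and over bounded sets of $\xi(0)$ and $\nu$.*

*Proof.* Define $H$ by McShane's extension formula [18]:

$$H_j(\xi)=\min_{\zeta\in\mathcal Z_\infty}\left\{\zeta_j+Ce^{-\alpha\tau}|\xi-T(\zeta)|_\tau\right\},\qquad j=1,\dots,n.$$

Lemma 2 gives $H(T(\zeta))=\zeta$. The Lipschitz constant of $H$ for the norm $|\cdot|_\tau$ is at most $\sqrt n\,Ce^{-\alpha\tau}$.

Extend $\mu$ by zero to negative times, and put $\xi^0(t)=\xi(t)-\mathcal T[(\nu+\mu)(t+\cdot)]$. Then

$$|H(\xi(t))-H(\xi^0(t))|\le\sqrt n\,C\left(e^{-\alpha\tau}\|\nu\|+e^{\tau}\|\mu\|\right).$$

The function $\xi^0$ solves (7) with input $h(z)$ and initial state $\xi(0)-\mathcal T\nu$.

Take any sequence of such solutions with bounded initial states, and any times $t_j\to\infty$. Along a subsequence, $z_j(t_j+\cdot)$ converges locally uniformly to a trajectory $\bar z$ defined on $\mathbb R$. By dominated convergence, $\xi_j^0(t_j)\to T(\bar z(0))$. Hence $H(\xi_j^0(t_j))-z_j(t_j)\to0$, which is the required uniform convergence. ◁

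The exponential order cannot be improved in general.

**Proposition 4.** *Let Assumption 1 hold and let $\Omega>0$. Suppose that $\mathcal Z$ is forward invariant and has an interior equilibrium $z_*$ at which $Df$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. There are $c,\rho>0$ with the following property.*

*Let $\dot\xi=F(\xi,y)$, $\hat z=H(\xi)$ be an observer of dimension $N$, with $F\in C^1$ and $H$ locally Lipschitz. Suppose that $F(\xi_*,h(z_*))=0$ and that $\partial F/\partial\xi$ is Hurwitz at this point. Suppose also that, from $\xi(0)=\xi_*$ and with $d=\mu=0$,*

$$|\hat z(t)-z(t)|\le\vartheta(t)+\gamma\|\nu\|$$

*for all trajectories and all $\nu\in\mathcal H_\Omega$ with $\|\nu\|\le1$, where $\vartheta$ is a fixed function tending to zero. Then $\gamma\ge c\rho^N$.*

*Proof.* The map $s=2\Omega\zeta/(1-\zeta^2)$ sends the unit disc conformally onto

$$D_\Omega=\mathbb C\setminus\{i\omega:\ |\omega|\ge\Omega\}$$

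and preserves the sign of the real part. Let $\zeta_\lambda$ be the preimage of $\lambda$. Let $\rho\in(0,1)$ be the minimum of $|\zeta_\lambda-\zeta|/|1-\bar\zeta\zeta_\lambda|$ over the closed left half-disc.

Let $r$ be a strictly proper rational function with at most $N$ poles, all in $\operatorname{Re}s<0$. Transport it to the disc and cancel its poles by a Blaschke product. The maximum principle gives

$$\rho^N|r(\lambda)|\le\sup_{|\omega|\ge\Omega}|r(i\omega)| .\tag{8}$$

Choose an eigenvector $v$ for $\lambda$ with $\operatorname{Re}v\ne0$. The vector $w=Dh(z_*)v$ is nonzero by Assumption 1. Put $P(s)=(sI-F_\xi)^{-1}F_yw$, with the Jacobians taken at $(\xi_*,h(z_*))$.

Inequality (8) applies to every linear functional of $P$. By separation, $\rho^NP(\lambda)$ lies in the absolutely convex hull of the compact set $\{P(i\omega):|\omega|\ge\Omega\}\cup\{0\}$. It is therefore a finite sum $\sum_j a_jP(i\omega_j)$ with $\sum_j|a_j|\le1$ and $|\omega_j|\ge\Omega$. Define

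$$\nu_1(t)=\rho^{-N}\operatorname{Re}\sum_ja_je^{i\omega_jt}w .$$

Then $\nu_1\in\mathcal H_\Omega$ and $\|\nu_1\|\le\rho^{-N}|w|$. Applied on $(-\infty,0]$, the inputs $\nu_1$ and $\operatorname{Re}(e^{\lambda t}w)$ bring the linearised observer to the same state $\operatorname{Re}P(\lambda)$.

Compare two experiments started at time $-T$. In the first, $z\equiv z_*$ and $\nu=\varepsilon\nu_1$. In the second, $\nu=0$ and

$$z(t)=z_*+\varepsilon\operatorname{Re}(e^{\lambda t}v)+o(\varepsilon)\qquad\text{uniformly for }t\le0 .$$

Such a trajectory exists by the unstable manifold theorem.

Since $F_\xi$ is Hurwitz, the error made by linearising the observer is $o(\varepsilon)$ uniformly in $T$. As $T\to\infty$, the two estimates at time $0$ therefore differ by $o(\varepsilon)$. The two plant states differ by $\varepsilon\operatorname{Re}v+o(\varepsilon)$. Letting $\varepsilon\to0$ gives $|\operatorname{Re}v|\le\gamma\rho^{-N}|w|$. ◁

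## IV. Example: Critical Frequency of the Van der Pol Oscillator

Consider

$$\ddot x=-a^2x+b(1-x^2)\dot x,\qquad y=x+\nu,$$

with known $a,b>0$. Let $\mathcal Z$ be a compact forward invariant neighbourhood of the closed region bounded by the limit cycle. Let $x_0$ be the output on the cycle and $\omega_0$ its angular frequency. We claim that

$$\omega^\star=\omega_0\le a .$$

We use the classical phase portrait. The cycle is hyperbolic, attracting and symmetric about the origin. Every other bounded trajectory on $\mathbb R$ tends exponentially, as $t\to-\infty$, to the origin, which is a hyperbolic source. The function $x_0$ has zero mean and changes sign exactly every half period, so its first harmonic is nonzero.

A nonzero bounded increment along the cycle has $w$ proportional to $x_0(\cdot+s')-x_0(\cdot+s'')$ or to a shift of $\dot x_0$. Such a function has zero mean and a nonzero first harmonic. It belongs to $\mathcal H_\Omega$ exactly when $\Omega\le\omega_0$.

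Every other bounded increment has $w=w_0+O(e^{-\epsilon|t|})$ as $t\to-\infty$, for some $\epsilon>0$, where $w_0$ is a multiple of a shift of $x_0$. Suppose that $w\in\mathcal H_\Omega$ with $\Omega>\omega_0$. Shifting by whole periods and passing to the limit gives $w_0\in\mathcal H_\Omega$, so $w_0=0$. The two integrals in fact (F3) of Appendix A then converge and agree on $0<\operatorname{Re}s<\epsilon$. The two-sided Laplace transform of $w$ vanishes there, so $w\equiv0$. This proves $\omega^\star=\omega_0$.

Multiplying the equation by $x_0$ and integrating over a period gives $\int\dot x_0^2=a^2\int x_0^2$. Wirtinger's inequality then yields $\omega_0\le a$.

For the values $a=1$, $b=0.5$ used in [1], every noise with a known bound and spectrum above some $\Omega>1$ rad/s can thus be rejected exactly. By Propositions 3 and 4, the best gain with $N$ states, in the class of Proposition 4, is $e^{-\Theta(N)}$. The simulation in [1] uses noise at $10^3$ rad/s and also estimates the two parameters. We have not computed the critical frequency of that enlarged system.

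## V. Conclusions

For autonomous systems on a compact set that satisfy Assumption 1, bounded noise above a finite critical frequency imposes no floor on the estimation error. Under the interiority condition of Proposition 1(c), formula (3) is the exact threshold for robust rejection. Above it, finite-dimensional observers approach exact rejection exponentially in their dimension.

These results describe what is achievable and do not give a tuning procedure. The constants come from a compactness argument, and both observers require a minimisation that is in general nonconvex. The bound of Proposition 3 on the effect of noise inside $(-\Omega,\Omega)$ grows exponentially with $m$. The best exponents, the case $\Omega=\omega^\star$ and systems with inputs are not treated here.

## Appendix

### A. Local estimates

We use four standard facts. For the second and third, see [12, Lemma 3 and Section 1].

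- **(F1)** $\mathcal H_\Omega$ is a shift-invariant, weak-$*$ closed subspace of $L^\infty$.
- **(F2)** Let $K$ be entire of exponential type at most $\beta<\Omega$, and real and bounded on $\mathbb R$. If $\nu\in\mathcal H_\Omega$, then $K\nu\in\mathcal H_{\Omega-\beta}$.
- **(F3)** Let $\nu\in\mathcal H_\Omega$ and $t_0\in\mathbb R$. The functions $\int_{t_0}^\infty\nu e^{-st}dt$ on $\operatorname{Re}s>0$ and $-\int_{-\infty}^{t_0}\nu e^{-st}dt$ on $\operatorname{Re}s<0$ are restrictions of one holomorphic function on $D_\Omega$.
- **(F4)** If $g\in L^1\cap L^\infty$ has Fourier transform bounded by $\varepsilon$ on $[-2R,2R]$, then $g=G+G_0$ with $G\in\mathcal H_R$ and $\|G_0\|\le R\varepsilon$.

For (F4), obtain $G_0$ by multiplying the Fourier transform by a smooth even cutoff equal to 1 on $[-R,R]$ and supported in $[-2R,2R]$.

**Lemma 3.** *There is $L\ge1$ such that every $\delta$-pair satisfies*

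$$u(t)\le e^{L|t-s|}u(s),\qquad |\eta|+|\dot\eta|\le Lu,\tag{9}$$

*and, on every interval $J$ of length 1 in its domain,*

$$\max_Ju\le L\left(\max_J|\eta|+\delta\right).\tag{10}$$

*The same bounds hold for increments, with $(e,\eta,\delta)=(v,w,0)$.*

*Proof.* The bounds (9) follow from the Lipschitz continuity of $f$, $h$ and $Dh\,f$ on the convex hull of $\mathcal Z$.

We next record a *compactness property*. Consider $\delta_j$-pairs, either on $[0,1]$ or on intervals exhausting $\mathbb R$. Suppose that $\lambda_j=|e_j(t_j)|>0$ for a bounded sequence $t_j$, and that $\delta_j/\lambda_j\to0$. Then a subsequence of $(e_j,\eta_j)/\lambda_j$ converges locally uniformly to an increment with $v\not\equiv0$.

Indeed, by (9) and Arzelà–Ascoli, we may assume that these functions converge, that $z'_j$ and $z_j''$ converge to trajectories, and that $\lambda_j\to\lambda$. If $\lambda>0$, the limit is of type 1. If $\lambda=0$, it is of type 2, because

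$$\frac{\dot e_j}{\lambda_j}=\left(\int_0^1Df(z_j''+re_j)\,dr\right)\frac{e_j}{\lambda_j}+O(\delta_j/\lambda_j),$$

and a similar formula holds for $\eta_j/\lambda_j$.

If (10) failed for every $L$, this property would produce a nonzero increment on $[0,1]$ with $w\equiv0$, contrary to Assumption 1. The same argument covers increments of type 2, whose normalised limits are again of type 2. ◁

**Lemma 4.** *For each $\Gamma\ge0$ there is $C_\Gamma>0$ with the following property. Consider a $\delta$-pair, or an increment, on a compact interval $J$ of length 3. Let $k>0$ be a $C^1$ function with $|\dot k|\le\Gamma k$ on $J$. Suppose that $R\ge C_\Gamma$, that $G\in\mathcal H_R$, and that $|G-k\eta|\le\varepsilon$ and $k\delta\le\varepsilon$ on $J$. Then*

$$\max_Jku\le C_\Gamma\left(\varepsilon+\|G\|/R\right).$$

*Proof.* Put $M=\max_Jku$, and let $t_0$ maximise $|\eta|$ on the middle third of $J$. By (9) and (10),

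$$e^{-3(L+\Gamma)}M\le k(t_0)u(t_0)\le L\left(|(k\eta)(t_0)|+\varepsilon\right).$$

Also, $k\eta$ is Lipschitz on $J$ with constant $(1+\Gamma)LM$.

Fix a Schwartz function $\chi$ with $\int\chi=1$ and spectrum in $[-\frac12,\frac12]$. Since $\int\chi(s)G(t_0+s/R)\,ds=0$,

$$|(k\eta)(t_0)|\le\int|\chi(s)|\,\big|G(t_0+s/R)-(k\eta)(t_0)\big|\,ds .$$

For $|s|\le R$, the second factor is at most $\varepsilon+(1+\Gamma)LM|s|/R$. For $|s|>R$, it is at most $(\|G\|+LM)|s|/R$. Thus $M\le C'(\varepsilon+(\|G\|+M)/R)$, where $C'$ depends only on $L$ and $\Gamma$. Take $C_\Gamma=2C'$. ◁

### B. Proof of Lemma 1

Constants denoted by $C$ may change from line to line. They do not depend on $\tau$, $A$, $\delta$, $\nu$ or the pair. On any window of length at least 1 where the hypotheses hold, (10) gives

$$u\le L(A+2\delta).\tag{11}$$

We first show that $e$ is small away from the ends of the window. We then use this decay to widen the spectral gap, and use the wider gap to reach the endpoint.

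**Step 1: the centre of a window.** We claim that there is an integer $N\ge1$ such that, whenever the hypotheses hold on $[-T,T]$ with $T\ge N$,

$$|e(0)|\le e^{-T/N}A+N\delta .\tag{12}$$

Otherwise, for each $j$ there are data with $T\ge j$ and $|e(0)|>e^{-T/j}A+j\delta$. We omit the index $j$ from these data. Fix $0<\beta<\Omega-\omega^\star$ and put

$$K(t)=\cosh\left(\beta\sqrt{T^2-t^2}\right).$$

This function is entire of type $\beta$. It satisfies $1\le K\le K(0)$ on $[-T,T]$, and $|K|\le1$ on the rest of $\mathbb R$.

Let $M$ be the maximum of $K|e|$ on $[-T,T]$, attained at $t_j$. Then $|e(t_j)|\ge|e(0)|>j\delta$. By (11), $|e(t_j)|\le3Le^{T/j}|e(0)|$. Hence

$$K(t_j)\ge K(0)\,e^{-T/j}/(3L),$$

which forces $t_j/T\to0$. Since $|\dot K/K|\le\beta|t|/\sqrt{T^2-t^2}$ on $(-T,T)$, it follows that $K(t_j+\cdot)/K(t_j)\to1$ locally uniformly.

By the compactness property, a subsequence of $(e,\eta)(t_j+\cdot)/|e(t_j)|$ converges to an increment $(v,w)$ on $\mathbb R$. The choice of $t_j$ gives $|v|\le1=|v(0)|$.

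By (F2), the functions $(K\nu)(t_j+\cdot)/M$ belong to $\mathcal H_{\Omega-\beta}$. They converge to $w$ in $L^\infty$ on bounded intervals. They are also uniformly bounded:

- On the window, $K|\nu|\le LM+(L+1)K(0)\delta\le(2L+1)M$.
- Outside the window, $|K\nu|/M\le A/M\le e^{T/j}/K(0)\to0$.

By (F1), $w\in\mathcal H_{\Omega-\beta}$. This contradicts (3) and proves (12).

It now suffices to prove that $u(0)\le e^{-\alpha\tau}A$ when $\tau$ is large, $A>0$ and $\delta\le e^{-\tau}A$. The general case follows by replacing $A$ with $\max\{A,e^\tau\delta\}$, and by using (11) when $\tau$ is bounded or $A=\delta=0$.

Put $\sigma=1/(2N)$. For $t\in[-\tau/2,0]$, apply (12) on $[2t,0]$ if $|t|\ge N$, and apply (11) otherwise. This gives

$$u(t)+|\nu(t)|\le CA\,e^{-2\sigma|t|},\qquad -\tau/2\le t\le0 .\tag{13}$$

**Step 2: widening the gap.** Fix the constants

$$c=\frac{L}{2(1+4L^2)},\qquad \Gamma=\frac2c+\sigma,\qquad R=1+2LC_\Gamma .$$

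Let $g(t)=e^{-\sigma t}\nu(t)$ for $t>-\tau/2$, and $g(t)=0$ otherwise. By (13), $|g(t)|\le CAe^{-\sigma|t|}$ on $\mathbb R$.

Let $F$ be the holomorphic function in (F3) for $t_0=-\tau/2$. The Fourier transform of $g$ is $F(\sigma+i\omega)$. The two integral formulas and (13) give

$$|F(s)|\le\frac{CA}{\operatorname{Re}s}\quad\left(0<\operatorname{Re}s<\tfrac32\sigma\right),\qquad |F(s)|\le\frac{A\,e^{\tau\operatorname{Re}s/2}}{|\operatorname{Re}s|}\quad(\operatorname{Re}s<0).$$

The set $D=D_\Omega\cap\{\operatorname{Re}s<\frac32\sigma\}$ is connected. The function $\ln|F|$ is subharmonic, and $\ln(1/|\operatorname{Re}s|)$ is locally integrable in the plane. The mean value inequality on discs therefore bounds $|F|/A$ on each compact subset of $D$, uniformly in the data. On the disc $|s+2|\le1$ we have $|F|\le Ae^{-\tau/2}$.

We use the following consequence of the two-constants theorem [19]. Let $U$ be a connected open set, $E_0\subset U$ a closed disc and $E\subset U$ a compact set. There is $\kappa_0\in(0,1)$ such that every holomorphic function bounded by 1 on $U$ and by $\epsilon\le 1$ on $E_0$ is bounded by $\epsilon^{\kappa_0}$ on $E$.

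Apply this to the components of $F/(CA)$. Take $E_0=\{|s+2|\le1\}$, $E=\sigma+i[-2R,2R]$, and $U$ relatively compact in $D$. Together with (F4), this gives a constant $\kappa>0$ such that

$$g=G_1+G_0,\qquad G_1\in\mathcal H_R,\qquad \|G_0\|\le CAe^{-\kappa\tau}.\tag{14}$$

**Step 3: the endpoint.** Put $\tau'=\min\{\kappa,\frac12\}\,\tau$ and

$$r(t)=\sqrt{-t(t+\tau')},\qquad K(t)=\cosh r(t),\qquad k(t)=K(t)e^{-\sigma t}.$$

Here $K$ is entire of type 1, with $|K|\le e^{\tau'/2}$ on $[-\tau',0]$ and $|K|\le1$ on the rest of $\mathbb R$. Let $M$ be the maximum of $ku$ on $[-\tau',0]$, attained at $t_*$.

By (F2), $G=KG_1$ belongs to $\mathcal H_{R-1}$. For large $\tau$, (14) gives $\|KG_0\|\le A$. On $[-\tau',0]$ we have $k\delta\le e^{\tau'}\delta\le A$. Consequently

$$|G-k\eta|\le2A\ \text{ on }[-\tau',0],\qquad \|G\|\le LM+CA .\tag{15}$$

Suppose that $u(0)>Ae^{-c\tau'}$. At $t_1=-\tau'/(1+4L^2)$ we have $r(t_1)=4c\tau'$ and $L|t_1|=2c\tau'$. So (9) gives

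$$M\ge k(t_1)u(t_1)\ge\tfrac12Ae^{c\tau'} .\tag{16}$$

By (13), $e^{-\sigma t}u(t)\le CA$ on $[-\tau',0]$. Hence $K(t_*)\ge e^{c\tau'}/C$, and $r(t_*)\ge c\tau'/2$ for large $\tau$.

The function $r^2$ is $\tau'$-Lipschitz on $[-\tau',0]$ and vanishes at its ends. For large $\tau$, the interval $J$ of length 3 centred at $t_*$ therefore lies in $[-\tau',0]$, and $r\ge c\tau'/4$ on $J$. It follows that $|\dot k/k|\le\tau'/(2r)+\sigma\le\Gamma$ on $J$.

Lemma 4 and (15) now give

$$M\le C_\Gamma\left(2A+\frac{LM+CA}{R-1}\right)\le\frac M2+CA .$$

This contradicts (16) for large $\tau$. Thus $u(0)\le Ae^{-c\tau'}$, and the lemma holds with $\alpha=c\min\{\kappa,\frac12\}$. ◁

### C. Proof of Lemma 2

Put $B=1+\alpha$, $\Gamma=L+1$ and $R=\max\{\Omega,2LC_\Gamma\}$. Consider the $0$-pair through $\zeta'\ne\zeta''$, and take any $A>|T(\zeta')-T(\zeta'')|_\tau$. There are $\nu\in\mathcal H_\Omega$ and $\mu$ with

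$$\|\nu\|\le A,\qquad \|\mu\|\le e^{-B\tau}A,\qquad \mathcal T(\eta-\nu-\mu)=0 .$$

Let $q=\eta-\nu-\mu$ for $t\le0$, and $q=0$ for $t>0$. With $S=A+|e(0)|$, (9) gives $|q(t)|\le2LSe^{L|t|}$.

**Step 1: a cutoff of $q$ has almost no low frequencies.** The function $Q(s)=\int q(t)e^{st}dt$ is bounded by $2LS$ on $\operatorname{Re}s\ge L+1$. Since $\mathcal Tq=0$, it vanishes to order at least $m$ at $\ell=L+2$. The factor $(s-\ell)/(s-L)$ has modulus 1 on $\operatorname{Re}s=L+1$. The maximum principle therefore gives

$$|Q(\ell+ix)|\le2LS\left(\frac{x^2}{x^2+4}\right)^{m/2},\qquad x\in\mathbb R.\tag{17}$$

Let $\Phi$ be the standard normal distribution function, and put

$$k(t)=\Phi\left((t+2\tau)\sqrt{2B/\tau}\right).$$

For $t\ge-\tau$ we have $k\ge\frac12$ and $1-k\le e^{-B\tau}$. The two-sided Laplace transform of $k$ is

$$\tilde k(s)=s^{-1}\exp\left(2\tau s+\frac{\tau s^2}{4B}\right),\qquad \operatorname{Re}s>0 .$$

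Hence $|\tilde k(\ell+ix)|\le\exp(C_1\tau-\tau x^2/(4B))$, where $C_1=2\ell+\ell^2/(4B)$. By Fourier inversion, the Fourier transform of $kq$ at $\omega$ equals

$$\frac1{2\pi}\int\tilde k(\ell+ix)\,Q(\ell+i(x-\omega))\,dx .$$

Let $|\omega|\le2R$ and $\tau\ge1$. Split the integral at $|x|=Y$, where $Y^2=8B(C_1+B)$. The outer part is at most $CSe^{-B\tau}$. By (17), the inner part is at most $CSe^{C_1\tau}\rho_0^m$, where

$$\rho_0=\frac{Y+2R}{\sqrt{(Y+2R)^2+4}}<1 .$$

Choose $C_0$ with $\rho_0^{C_0}\le e^{-C_1-B}$. For $m=C_0\tau$, fact (F4) yields

$$kq=G+G_0,\qquad G\in\mathcal H_R,\qquad \|G_0\|\le CSe^{-B\tau}.$$

**Step 2: the size of $G$.** Let $M=\max_{t\le0}k|e|$. The maximum is attained at some $t_*$, because $k$ has Gaussian decay.

We have $\dot k(t_*)/k(t_*)\le L$. If $t_*<0$, this follows from maximality and (9). If $t_*=0$, it holds for large $\tau$ by the formula for $k$. Moreover $\dot k>0$ and $|(\ln k)''|\le2B/\tau$, since $-1<(\ln\Phi)''<0$. For large $\tau$ we thus have $|\dot k|\le\Gamma k$ on an interval $J\subset(-\infty,0]$ of length 3 containing $t_*$.

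Put $\varepsilon=2A+\|G_0\|$. Then $|G-k\eta|\le\varepsilon$ on $J$, and $\|G\|\le LM+\varepsilon$. Lemma 4 and the choice of $R$ give $M\le C\varepsilon$. Since $S\le A+2M$,

$$M\le CA+Ce^{-B\tau}(A+2M).$$

For large $\tau$, it follows that $M$, $S$ and $\|G\|$ are all at most $CA$.

**Step 3: conclusion.** The signal $\nu+G$ belongs to $\mathcal H_\Omega$ and has norm at most $CA$. On $[-\tau,0]$ we have $|q|\le2LM+2A\le CA$, and therefore

$$|\eta-(\nu+G)|=|(1-k)q+\mu+G_0|\le CAe^{-B\tau}.$$

Lemma 1 gives $|e(0)|\le C(e^{-\alpha\tau}+e^{(1-B)\tau})A=2Ce^{-\alpha\tau}A$. Letting $A$ decrease to $|T(\zeta')-T(\zeta'')|_\tau$ completes the proof. ◁

## References

[1] D. Astolfi and L. Marconi, "A high-gain nonlinear observer with limited gain power," *IEEE Trans. Autom. Control*, vol. 60, 2015. arXiv:1501.04330.

[2] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*. Cambridge Univ. Press, 2001.

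[3] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

[4] D. Astolfi, L. Marconi, L. Praly and A. R. Teel, "Sensitivity to high-frequency measurement noise of nonlinear high-gain observers," *Proc. IFAC NOLCOS*, 2016.

[5] D. Astolfi, L. Marconi, L. Praly and A. R. Teel, "Low-power peaking-free high-gain observers," *Automatica*, vol. 98, 2018.

[6] H. K. Khalil and S. Priess, "Analysis of the use of low-pass filters with high-gain observers," *Proc. IFAC NOLCOS*, 2016.

[7] D. Astolfi, L. Zaccarian and M. Jungers, "On the use of low-pass filters in high-gain observers," *Systems Control Lett.*, vol. 148, 2021.

[8] V. Andrieu, P. Bernard, L. Brivadis, L. Praly and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217, 2026.

[9] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

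[10] M. M. Seron, J. H. Braslavsky and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[11] N. Dokuchaev, "Predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters," arXiv:0708.0347.

[12] A. Eremenko and D. Novikov, "Oscillation of Fourier integrals with a spectral gap," *J. Math. Pures Appl.*, vol. 83, 2004. Numbering as in arXiv:math/0301060.

[13] G. J. van der Maas, "A simplified calculation for Dolph–Tchebycheff arrays," *J. Appl. Phys.*, vol. 25, 1954.

[14] P. Koosis, *The Logarithmic Integral I*. Cambridge Univ. Press, 1988.

[15] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[16] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Systems Control Lett.*, vol. 34, 1998.

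[17] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, 2006.

[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
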